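\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}
\title{Nonexpansiveness of the partial LQP-based alternating direction
method of multipliers and its extension to symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial LQP-based Alternating Direction Method of Multipliers (ADMM-LQP)
uses the Logarithmic Quadratic Proximal (LQP) regularizer to stay inside the
nonnegative orthant. Its analysis rests on an inequality for the distance
between an iterate and a solution. We show that the same inequality, with the
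same matrices, holds between two arbitrary runs of the method. We prove it
for a form of the LQP step that is defined on every symmetric cone, so that
second-order cone and semidefinite constraints are covered. The reason is
that an LQP step is exactly a Euclidean resolvent step with relaxation factor
$1+\mu$, where $\mu$ is the logarithmic weight. The conic method converges
for all parameters allowed on the orthant. If the second dual stepsize is at
most one, or the proximal parameters are enlarged by an explicit amount, its
iteration map is averaged. The KKT residual of the last iterate is then
$o(1/\sqrt k)$. An anchored version, still strictly interior, has KKT
residual $O(1/k)$ and complementarity gap $O(1/k^2)$. We also construct an
LQP distance function on every symmetric cone.
\end{abstract}

\section{Introduction}

This paper is concerned with the multi-block conic problem
\begin{equation}\label{prob}
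\begin{array}{ll}
\min & \sum\limits_{i=1}^p f_i(x_i)+g(y)\\
\textrm{s.t.} & \sum\limits_{i=1}^p A_ix_i+By=b,\quad
x_i\in\C{C}_i,\ i=1,\ldots,p.
\end{array}
\end{equation}
Here $\C{C}_i$ is a symmetric cone, that is, the cone of squares of a
Euclidean Jordan algebra $\J_i$. Orthants, second-order cones, semidefinite
cones and their products are of this kind. The functions $f_i$ on $\J_i$ and
$g$ on $\R^d$ are closed, proper and convex, and any constraint on $y$ is
included in $g$. The maps $A_i:\J_i\to\R^n$ and $B:\R^d\to\R^n$ are linear.
We assume that $\operatorname{dom}f_i$ meets $\inte\C{C}_i$, that $B$ has full
column rank, and that a KKT point exists. We write $x=(x_1,\ldots,x_p)$,
$A=(A_1,\ldots,A_p)$ and $\C{C}=\C{C}_1\times\cdots\times\C{C}_p$.

Two standard models show why cones other than the orthant are wanted.
\begin{itemize}
\item \textbf{Semidefinite programming}. Minimizing $c\tr y$ subject to a
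linear matrix inequality $b-By\succeq0$ is problem (\ref{prob}) with $p=1$,
$f_1=0$ and $A_1=I$. The variable $x_1$ is the slack matrix.
\item \textbf{Doubly nonnegative programming}. The dual of a doubly
nonnegative relaxation has the constraint $x_1+x_2+By=b$, where $x_1$ is
positive semidefinite and $x_2$ is entrywise nonnegative. It has three
blocks, with $p=2$.
\end{itemize}

Alternating direction methods for (\ref{prob}) work block by block on the
augmented Lagrangian
\[
\C{L}_\beta(x,y,\lambda)=\sum_{i=1}^pf_i(x_i)+g(y)-\ip{\lambda}{Ax+By-b}
+\frac\beta2\|Ax+By-b\|^2,\qquad\beta>0.
\]
When $\C{C}_i$ is an orthant, the constraint can be removed from the
$x_i$-subproblem by the LQP regularizer of Auslender, Teboulle and Ben-Tiba
\cite{ATB1,ATB2},
\begin{equation}\label{lqp}
d(v,z)=\sum_j\Big[\frac12(v_j-z_j)^2+\mu\Big(z_j^2\log\frac{z_j}{v_j}
+v_jz_j-z_j^2\Big)\Big],\qquad0<\mu<1.
\end{equation}
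Yuan and Li \cite{YL} used it in a two-block ADMM. Ergodic and nonergodic
estimates for two-block schemes on the orthant were given in \cite{CLY,LY}.
Bai, Ma, Sun and Zhang \cite{BMSZ} proposed the multi-block method ADMM-LQP,
which updates the $x_i$ in parallel and the multiplier twice. Its dual
stepsizes lie in the region of \cite{BLXZ},
\[
\C{K}=\{(\alpha,\tau)\mid -1<\alpha<1,\ \alpha+\tau>0,\
1+\alpha+\tau-\alpha\tau-\alpha^2-\tau^2>0\},
\]
and its proximal parameters $r_i>0$ satisfy
\begin{equation}\label{condA}
r_i\ge\gamma\beta\|A_i\tr A_i\|,\qquad\gamma>\frac{p-1}{1-\mu}.
\end{equation}
Their analysis starts from an inequality \cite[Theorem 2]{BMSZ} of the form
\begin{equation}\label{fejer}
\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\|w^k-\tilde w^k\|_G^2,
\end{equation}
where $w=(x,y,\lambda)$, $w^*$ is a solution, $\tilde w^k$ is a predictor, and
$H,G$ are fixed matrices. Their nonergodic bound holds at some index
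$t\le k$, which need not be the last one.

We ask \emph{whether the solution $w^*$ in (\ref{fejer}) can be replaced by a
second run of the algorithm, and whether the orthant is needed for this}.
For quadratic proximal terms, comparing two steps in this way is the source
of last-iterate rates \cite{HY} and of acceleration \cite{SYZZ}. For an
interior method one expects the comparison to fail. For example, a scalar
Bregman step for a linear objective solves $h'(v)=h'(z)-c$. Its derivative
$h''(z)/h''(v)$ exceeds one for some $z$ and $c$ unless $h$ is quadratic.

It turns out that the comparison holds for LQP, and that it holds on every
symmetric cone. The gradient of (\ref{lqp}) contains the quotient $z^2/v$. We
read this quotient as the solution $u$ of the Jordan equation
$v\circ u=z^2$, which gives the operator $\Phi$ of Definition \ref{def1}. The
resulting algorithm is shown below. On orthants it coincides with that of
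\cite{BMSZ}, so we keep its name.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{ADMM-LQP on symmetric cones.} Choose $w^0=(x^0,y^0,\lambda^0)$ with
$x^0\in\inte\C{C}$, and choose $(\alpha,\tau)\in\C{K}$, $\beta>0$,
$\mu\in(0,1)$ and $r_i>0$. For $k=0,1,\ldots$:
\[
\begin{array}{l}
\textrm{for }i=1,\ldots,p,\textrm{ let }x_i^{k+1}\textrm{ be the solution }v\textrm{ of}\\
\qquad0\in\partial_v\C{L}_\beta(x_1^k,\ldots,x_{i-1}^k,v,x_{i+1}^k,\ldots,x_p^k,y^k,\lambda^k)
+r_i\Phi(v,x_i^k);\\[2pt]
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b);\\[2pt]
y^{k+1}=\arg\min_y\C{L}_\beta(x^{k+1},y,\lambda^{k+\frac12});\\[2pt]
\lambda^{k+1}=\lambda^{k+\frac12}-\tau\beta(Ax^{k+1}+By^{k+1}-b).
\end{array}
\]}}
\end{center}

Write $w^{k+1}=\C{T}w^k$. Our results are the following.
\begin{itemize}
\item An LQP step is a Euclidean resolvent step with relaxation factor
$1+\mu$ (Theorem \ref{thm-res}). The restriction $\mu<1$ thus becomes the
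usual requirement that a relaxation factor be less than two.
\item Inequality (\ref{fejer}) holds for the difference of any two runs
(Theorem \ref{thm-two}). For $\tau\le1$, condition (\ref{condA}) makes $\C{T}$
nonexpansive in the $H$-norm, and its constant is sharp for this property
(Remark \ref{rem-sharp}).
\item The conic method converges on all of $\C{K}$ under (\ref{condA})
(Theorem \ref{thm-conv}).
\item The map $\C{T}$ is averaged under (\ref{condA}) if $\tau\le1$, and for an
explicitly larger $\gamma$ if $\tau>1$ (Theorem \ref{thm-avg}). This gives the
last-iterate and accelerated rates (Theorems \ref{thm-last} and
\ref{thm-hal}), with constants that do not depend on the dimensions or ranks
of the cones.
\item The function (\ref{lqp}) itself extends to every symmetric cone
together with its basic inequality (Theorem \ref{thm-dist}).
\end{itemize}

We know of no earlier proof that an LQP iteration map is nonexpansive, and of
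no earlier conic LQP step that retains (\ref{fejer}). The closest conic
methods use other proximal distances \cite{AT,LP,MC}, or a barrier whose
parameter is driven to zero \cite{Val,ABIP,Deng}. The ADMM-based interior
point method of \cite{Deng} has a bound of
$O(\epsilon^{-1}\log\epsilon^{-1})$ iterations for reducing the barrier
parameter and the squared residual of a homogeneous embedding to $\epsilon$.
Our anchored method has no barrier parameter to update. It reduces the
complementarity gap and the squared residual of (\ref{prob}) to $\epsilon$ in
$O(\epsilon^{-1/2})$ iterations. This is the order known for accelerated ADMM
with projections \cite{SYZZ}. Classical ADMM does not attain it uniformly,
even after ergodic averaging \cite{CSYZZ}.

Section \ref{sec2} develops the LQP operator and the optimality conditions of
one step. Section \ref{sec3} proves the two-point inequality and the
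convergence results. Section \ref{sec4} treats the anchored method and the
distance function, and Section \ref{sec5} concludes.

{\bf Notations } Adjoints are written $A\tr$, and $\|w\|_G^2=\ip{w}{Gw}$ for
a self-adjoint $G$. Between self-adjoint operators, $\le$ is the order of
quadratic forms. Between elements of a Jordan algebra, $a\preceq c$ means that
$c-a$ lies in the cone. The normal cone is $N_{\C{C}}$. Throughout,
$s=\alpha+\tau$ and $R=\operatorname{diag}(r_1I,\ldots,r_pI)$.

\section{Preliminaries}\label{sec2}

Let $\J$ be a Euclidean Jordan algebra with product $\circ$, identity $e$,
inner product $\ip{a}{c}=\operatorname{tr}(a\circ c)$ and cone of squares
$\C{C}$. For symmetric matrices, $a\circ c=(ac+ca)/2$. For the orthant, the
product is componentwise. Put $L_ac=a\circ c$ and $P_a=2L_a^2-L_{a^2}$, so
that $P_ac=aca$ for matrices. We use the following standard facts \cite{FK}.
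\begin{itemize}
\item Each $a$ has a spectral decomposition $\sum_ja_je_j$ in a Jordan frame.
It lies in $\C{C}$ (in $\inte\C{C}$) if and only if all $a_j\ge0$ (all
$a_j>0$). Powers and square roots are taken on the eigenvalues.
\item The frame splits $\J$ into orthogonal Peirce spaces $\J_{ij}$, $i\le j$.
On $\J_{ij}$, the operators $L_a$ and $P_a$ multiply by $(a_i+a_j)/2$ and
$a_ia_j$. In particular, both are self-adjoint.
\item The cone $\C{C}$ is self-dual, and $P_a\C{C}\subset\C{C}$ for every $a$.
For $v,q\in\C{C}$, we have $\ip{v}{q}=0$ if and only if $v\circ q=0$.
\end{itemize}

\begin{definition}\label{def1}
For $z\in\J$ and $v\in\C{C}$, the LQP operator is
\[
\Phi(v,z)=\{(v-z)+\mu(z-u)\mid u\in\C{C},\ v\circ u=z^2\}.
\]
For $v\notin\C{C}$ we put $\Phi(v,z)=\emptyset$.
\end{definition}

In the interior of the orthant, $\Phi(v,z)=\{\nabla_vd(v,z)\}$. The equation
$v\circ u=z^2$ is a weighted complementarity condition, as studied in
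\cite{CGT}. Here its weight is supplied by the previous iterate. We first
recall three elementary facts (cf.\ \cite{GST}).

\begin{lemma}\label{lem-cone}
(a) If $c\in\C{C}$ and $c^2-a^2\in\C{C}$, then $c\pm a\in\C{C}$.

(b) If $v\in\inte\C{C}$ and $v\circ u\in\C{C}$, then $u\in\C{C}$.

(c) If $v\in\C{C}$ and $v\circ u\in\inte\C{C}$, then $v\in\inte\C{C}$.
\end{lemma}
\textbf{Proof}. If $t$ is an eigenvalue of $h$ with idempotent $e_j$, then
$\ip{h\circ h'}{e_j}=t\ip{h'}{e_j}$ for all $h'$.
For (a), suppose that $h=c-a$ has an eigenvalue $t<0$. Taking $h'=c+a$ gives
$\ip{c+a}{e_j}\le0$. Since also $\ip{c-a}{e_j}<0$, we get $\ip{c}{e_j}<0$, a
contradiction. The same applies to $-a$. For (b), take $(h,h')=(u,v)$ to see
that $t\ge0$. For (c), take $(h,h')=(v,u)$ to see that $t\ne0$.
$\blacksquare$

The next lemma belongs to the theory of the Fischer--Burmeister function; see
\cite{FLT,SS,PCC} for closely related statements. For matrices, its main step
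also follows from Lieb's concavity theorem \cite{Lieb}. We give a proof
because we need the Lipschitz constant to be exactly one.

\begin{lemma}\label{lem-lip}
For all $a,h,a',h'\in\J$,
\[
\big\|\sqrt{a^2+h^2}-\sqrt{a'^2+h'^2}\big\|^2\le\|a-a'\|^2+\|h-h'\|^2 .
\]
\end{lemma}
\textbf{Proof}. Fix $\epsilon>0$ and put $c=\sqrt{a^2+h^2+\epsilon e}$. This
is a smooth function of $(a,h)$ with values in $\inte\C{C}$. The operator
\[
\Lambda=P_{c^{-1/2}}(P_a+P_h)P_{c^{-1/2}}
\]
is self-adjoint and maps $\C{C}$ into itself. Moreover,
\[
\Lambda c=P_{c^{-1/2}}(a^2+h^2)\preceq P_{c^{-1/2}}c^2=c .
\]
Every $v\in\J$ satisfies $-tc\preceq v\preceq tc$ for some $t>0$, and then
$-tc\preceq\Lambda^kv\preceq tc$ for all $k$. Order intervals are bounded, so
the eigenvalues of $\Lambda$ lie in $[-1,1]$. Hence $P_a+P_h\le P_c$. Since
$2L_a^2=P_a+L_{a^2}$ and $L_{a^2}+L_{h^2}\le L_{c^2}$, it follows that
\[
L_a^2+L_h^2\le L_c^2 .
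\]
Differentiating $c^2=a^2+h^2+\epsilon e$ shows that the Jacobian of $c$ is
$D=L_c^{-1}[L_a\ \ L_h]$. Thus $DD\tr=L_c^{-1}(L_a^2+L_h^2)L_c^{-1}\le I$, and
$c$ is $1$-Lipschitz. Now let $\epsilon\to0$. $\blacksquare$

\begin{lemma}\label{lem-key}
Let $v,u\in\C{C}$ satisfy $v\circ u=z^2$, and put $q=u+v-2z$. Then
\begin{equation}\label{q}
q\in\C{C},\qquad v\circ q=(v-z)^2,\qquad
(v-z)+\mu(z-u)=(1+\mu)(v-z)-\mu q .
\end{equation}
In particular, $\ip{v}{q}=\|v-z\|^2$. If $(v',u',z',q')$ is a second such
quadruple, then
\begin{align}
\ip{v-v'}{u-u'}&\le\|z-z'\|^2,\label{key1}\\
\ip{v-v'}{q-q'}&\le\|(v-z)-(v'-z')\|^2.\label{key2}
\end{align}
\end{lemma}
\textbf{Proof}. We have $v+u\in\C{C}$ and $(v+u)^2=(v-u)^2+(2z)^2$. Lemma
\ref{lem-cone}(a) gives $q\in\C{C}$, and the two identities in (\ref{q})
follow by expansion. Also $v+u=\sqrt{(v-u)^2+(2z)^2}$. Writing
$\delta v=v-v'$ and so on, we obtain from Lemma \ref{lem-lip} that
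\[
\|\delta v+\delta u\|^2\le\|\delta v-\delta u\|^2+4\|\delta z\|^2 .
\]
This is (\ref{key1}). Adding $\|\delta v\|^2-2\ip{\delta v}{\delta z}$ to both
sides of (\ref{key1}) gives (\ref{key2}). $\blacksquare$

\begin{theorem} (Structure of an LQP step)\label{thm-res}
Let $M$ be a maximal monotone operator on $\J$ whose domain meets
$\inte\C{C}$. For each $z\in\J$, the inclusion $0\in M(v)+\Phi(v,z)$ has a
unique solution $v=S(z)$. The map $S$ sends $\inte\C{C}$ into $\inte\C{C}$.
There is a maximal monotone operator $\widehat M$ with the same zeros as
$M+N_{\C{C}}$ such that
\[
S=(1+\mu)(I+\widehat M)^{-1}-\mu I .
\]
\end{theorem}
\textbf{Proof}. We use the theorems of Minty and Rockafellar on maximal
monotone operators \cite{BC}. Let $U_z$ be the operator with graph
$\{(v,-u)\mid v,u\in\C{C},\ v\circ u=z^2\}$. It is monotone by (\ref{key1}).
Given $t\in\J$, put
\begin{equation}\label{chks}
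v=\tfrac12\big(\sqrt{t^2+4z^2}+t\big),\qquad
u=\tfrac12\big(\sqrt{t^2+4z^2}-t\big).
\end{equation}
Then $v,u\in\C{C}$ by Lemma \ref{lem-cone}(a), $v\circ u=z^2$, and $v-u=t$. So
$I+U_z$ is onto and $U_z$ is maximal monotone. Its domain contains
$\inte\C{C}$, by Lemma \ref{lem-cone}(b) applied to $u=L_v^{-1}z^2$. Hence
$M+\mu U_z$ is maximal monotone. The inclusion reads
$(1-\mu)z\in(I+M+\mu U_z)(v)$, so it has exactly one solution. If $z$ is
interior, so is this solution, by Lemma \ref{lem-cone}(c).

Let $v=S(z)$ and $v'=S(z')$. Monotonicity of $M$ and (\ref{key1}) give
\[
0\ge\|\delta v\|^2-(1-\mu)\ip{\delta v}{\delta z}-\mu\|\delta z\|^2
=\ip{\delta v+\mu\,\delta z}{\delta v-\delta z}.
\]
This says that $(S+\mu I)/(1+\mu)$ is firmly nonexpansive on $\J$. It is
therefore the resolvent of a maximal monotone operator $\widehat M$, whose
zeros are the fixed points of $S$. Finally, for $z\in\C{C}$,
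\begin{equation}\label{normal}
\Phi(z,z)=\{-\mu q\mid q\in\C{C},\ z\circ q=0\}=N_{\C{C}}(z).
\end{equation}
One inclusion is (\ref{q}), and for the other we take $u=z+q$. So the fixed
points of $S$ are the zeros of $M+N_{\C{C}}$. $\blacksquare$

We return to problem (\ref{prob}). Each $x_i$-subproblem is of the type
considered in Theorem \ref{thm-res}, and the $y$-subproblem is strongly
convex. Thus $\C{T}$ is single-valued on the whole space, and
$x^k\in\inte\C{C}$ for all $k$.

\begin{remark}
If $f_i=\ip{c_i}{\cdot}$ and $A_i\tr A_i=I$, as in the two introductory
examples, then (\ref{chks}) solves the subproblem. With
$\varepsilon_i=\mu r_i/(\beta+r_i)$,
\begin{gather*}
x_i^{k+1}=\tfrac12\Big(t+\sqrt{t^2+4\varepsilon_i(x_i^k)^2}\Big),\\
t=(1-\varepsilon_i)x_i^k-\frac{c_i-A_i\tr\big(\lambda^k-\beta(Ax^k+By^k-b)\big)}{\beta+r_i}.
\end{gather*}
Like a projection onto the cone, this needs one spectral decomposition.
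\end{remark}

\begin{remark}
The reading of $z^2/v$ matters. For matrices, the candidate $u=zv^{-1}z$
leads to $q=(v-z)v^{-1}(v-z)$. If $v=\operatorname{diag}(1,t)$ and $v-z$ is
off-diagonal, then $\ip{v}{q}=\frac12(t+t^{-1})\|v-z\|^2$. So for this
candidate $\ip{v}{q}$ is not bounded by any fixed multiple of $\|v-z\|^2$.
\end{remark}

Let $F(x)=\sum_if_i(x_i)$ on $\C{C}$ and $F=+\infty$ elsewhere. Our
assumptions give $\partial F=\prod_i(\partial f_i+N_{\C{C}_i})$. The KKT set
$\C{W}^*$ is the zero set of the continuous function
\[
\Res(w)=\big\|\big(x-\operatorname{prox}_F(x+A\tr\lambda),\
y-\operatorname{prox}_g(y+B\tr\lambda),\ Ax+By-b\big)\big\|.
\]
For a pair $w=(x,y,\lambda)$, $w^+=(x^+,y^+,\lambda^+)$, put
\[
E=Ax+By-b,\qquad \tilde E=Ax^++By-b,\qquad E^+=Ax^++By^+-b .
\]
As in \cite{BMSZ}, let
\[
Q_1=(1+\mu)R+\beta\operatorname{diag}(A_i\tr A_i)-\beta A\tr A,\qquad
G_1=Q_1-2\mu R .
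\]

\begin{definition}\label{def2}
The pair $(w,w^+)$ is an admissible step if $x^+\in\C{C}$ and there are
$\xi_i\in\partial f_i(x_i^+)$ and $q_i\in\C{C}_i$ with
$\ip{x_i^+}{q_i}\le\|x_i^+-x_i\|^2$ such that
\begin{gather}
\xi-\mu Rq=A\tr(\lambda-\beta\tilde E)-Q_1(x^+-x),\label{ox}\\
B\tr(\lambda-\alpha\beta\tilde E-\beta E^+)\in\partial g(y^+),\label{oy}\\
\lambda^+=\lambda-\beta(\alpha\tilde E+\tau E^+).\label{ol}
\end{gather}
We call $\sigma^+=\mu Rq\in\C{C}$ the dual slack of the step.
\end{definition}

\begin{lemma} (Optimality conditions)\label{lem-opt}
(a) Every pair $(w,\C{T}w)$ is admissible, with $q_i$ given by Lemma
\ref{lem-key}. Its complementarity gap is
$\ip{x^+}{\sigma^+}=\mu\|x^+-x\|_R^2$.

(b) There is a constant $C_0$, depending only on the parameters and on
$\|A\|,\|B\|$, such that every admissible step satisfies
\[
\Res(w^+)\le C_0\big(\|x^+-x\|+\|B(y^+-y)\|+\|\lambda^+-\lambda\|\big).
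\]

(c) The set of fixed points of $\C{T}$ is $\C{W}^*$.
\end{lemma}
\textbf{Proof}. (a) By (\ref{q}), the $x_i$-inclusion reads
\[
0=\xi_i-A_i\tr(\lambda-\beta\tilde E)-\beta A_i\tr\sum_{j\ne i}A_j(x_j^+-x_j)
+(1+\mu)r_i(x_i^+-x_i)-\mu r_iq_i ,
\]
which is (\ref{ox}). The remaining updates give (\ref{oy}) and (\ref{ol}), and
Lemma \ref{lem-key} gives the gap.

(b) Let $\hat x=\operatorname{prox}_F(x^++A\tr\lambda^+)$. Since
$\ip{\hat x}{\sigma^+}\ge0$, convexity yields
\begin{align*}
F(x^+)&\ge F(\hat x)+\ip{x^++A\tr\lambda^+-\hat x}{x^+-\hat x},\\
F(\hat x)&\ge F(x^+)+\ip{\xi-\sigma^+}{\hat x-x^+}-\ip{x^+}{\sigma^+}.
\end{align*}
Adding these and solving the quadratic inequality, we get
\[
\|x^+-\hat x\|\le\|\xi-\sigma^+-A\tr\lambda^+\|+\sqrt\mu\,\|x^+-x\|_R .
\]
The subgradient in (\ref{oy}) equals $B\tr(\lambda^++(\tau-1)\beta E^+)$. So
the second component of the residual has norm at most
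$|\tau-1|\beta\|B\tr E^+\|$. The claim now follows from (\ref{ox}) and the
identities
\begin{equation}\label{EE}
\tilde E=E^+-B(y^+-y),\qquad
s\beta E^+=\alpha\beta B(y^+-y)-(\lambda^+-\lambda).
\end{equation}

(c) A fixed point lies in $\C{W}^*$ by (a) and (b). Conversely, by
(\ref{normal}), a KKT point solves all the subproblems that start from it.
$\blacksquare$

\section{Convergence analysis on symmetric cones}\label{sec3}

Throughout this section $(\alpha,\tau)\in\C{K}$. The last inequality in the
definition of $\C{K}$ is equivalent to
\begin{equation}\label{omega}
\omega:=\frac{(1-\tau)^2}{1+\alpha}<2-s .
\end{equation}
In particular, $0<s<2$.

\subsection{Basic properties of $\C{T}w-\C{T}w'$}

The matrix $H$ of \cite{BMSZ} is given by
\begin{equation}\label{H}
\|w\|_H^2=\|x\|_{Q_1}^2+(1-\alpha)\beta\|By\|^2
+\frac1{s\beta}\|\lambda-\alpha\beta By\|^2 .
\end{equation}
Since $A\tr A\le p\operatorname{diag}(A_i\tr A_i)$, the bounds
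$r_i\ge\gamma\beta\|A_i\tr A_i\|$ imply
\begin{equation}\label{G1}
G_1-\chi\beta A\tr A\ge\Big(1-\mu-\frac{p-1+p\chi}\gamma\Big)R
\qquad\textrm{for all }\chi\ge0 .
\end{equation}
So $G_1$, $Q_1$ and $H$ are positive definite under (\ref{condA}). When two
steps are compared, $\delta$ denotes the difference of corresponding
quantities. For example, $\delta E^+=A\,\delta x^++B\,\delta y^+$.

\begin{theorem} (Two-point inequality)\label{thm-two}
Any two steps $(w,\C{T}w)$ and $(w',\C{T}w')$ satisfy
\begin{equation}\label{two}
\|\delta w\|_H^2-\|\delta w^+\|_H^2\ge\|\delta x^+-\delta x\|_{G_1}^2
+(1-\alpha)\beta\|\delta\tilde E\|^2+(1-\tau)\beta\|\delta E^+\|^2 .
\end{equation}
The same holds if the first step is any admissible step and the second is
$(w^*,w^*)$ with $w^*\in\C{W}^*$.
\end{theorem}
\textbf{Proof}. Put $h=\delta x^+-\delta x$. In both cases,
\begin{equation}\label{dq}
\ip{\delta x_i^+}{\delta q_i}\le\|h_i\|^2,\qquad i=1,\ldots,p.
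\end{equation}
In the first case this is (\ref{key2}). In the second,
$\ip{x_i^*}{q_i^*}=0$ and self-duality give
$\ip{\delta x_i^+}{\delta q_i}\le\ip{x_i^+}{q_i}\le\|h_i\|^2$.

Monotonicity of $\partial f_i$ and $\partial g$, together with (\ref{ox}),
(\ref{oy}) and (\ref{dq}), yields
\begin{equation}\label{mono}
0\le\Sigma-\ip{\delta x^+}{Q_1h}+\mu\|h\|_R^2,
\end{equation}
where
\[
\Sigma=\ip{A\delta x^+}{\delta\lambda-\beta\delta\tilde E}
+\ip{B\delta y^+}{\delta\lambda-\alpha\beta\delta\tilde E-\beta\delta E^+}.
\]
Let $\nu=\delta\lambda-\alpha\beta B\delta y$ and
$\nu^+=\delta\lambda^+-\alpha\beta B\delta y^+$. Then
$\nu^+=\nu-s\beta\,\delta E^+$ by (\ref{EE}), and expansion gives
\[
\Sigma=\ip{\delta E^+}{\nu}-\beta\|\delta E^+\|^2
-(1-\alpha)\beta\ip{A\delta x^+}{B\delta y-B\delta y^+}.
\]
The inner products can be rewritten as
\begin{align*}
2\ip{\delta E^+}{\nu}&=\frac{\|\nu\|^2-\|\nu^+\|^2}{s\beta}+s\beta\|\delta E^+\|^2,\\
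2\ip{A\delta x^+}{B\delta y-B\delta y^+}
&=\|\delta\tilde E\|^2-\|\delta E^+\|^2-\|B\delta y\|^2+\|B\delta y^+\|^2,\\
2\ip{\delta x^+}{Q_1h}&=\|\delta x^+\|_{Q_1}^2-\|\delta x\|_{Q_1}^2+\|h\|_{Q_1}^2 .
\end{align*}
Substituting these into twice (\ref{mono}) gives (\ref{two}). $\blacksquare$

With the predictor $\tilde w=(x^+,y^+,\lambda-\beta\tilde E)$ and the matrix
$G$ of \cite{BMSZ}, the right-hand side of (\ref{two}) equals
$\|\delta w-\delta\tilde w\|_G^2$. So (\ref{two}) is exactly (\ref{fejer}) for
two runs. If $\tau\le1$ and (\ref{condA}) holds, then $\C{T}$ is nonexpansive
in the $H$-norm.

\begin{remark}\label{rem-sharp}
The constant in (\ref{condA}) cannot be lowered in this statement. Let $p\ge2$
and $\frac{p-1}{1+\mu}<\gamma<\frac{p-1}{1-\mu}$. Take $\C{C}_i=\R_+^2$,
$f_i=0$, $A_i=I$, $B=-I$, $b=0$, $\beta=1$ and $r_i=\gamma$. The numbers
$a_\pm=(1\pm\mu)\gamma-p+1$ satisfy $a_+>0>a_-$, and $H$ is still positive
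definite. The function
\[
\varphi(t)=(1-t)\big(\gamma(1+\mu t)-p+1\big)
=\tfrac12a_+(1-t^2)+\tfrac12a_-(1-t)^2
\]
changes sign at $t=1$. So there are $0<t_1<1<t_2$ and $v_1,v_2>0$ with
$v_1^2\varphi(t_1)+v_2^2\varphi(t_2)=0$. Let $g$ be the indicator of the line
$\R v$, and put $z_j=t_jv_j$ and $\lambda_j=v_j\varphi(t_j)$. Since
$\lambda\perp v$, substitution shows that $\C{T}$ maps
$w=(z,\ldots,z,pv,\lambda)$ to $(v,\ldots,v,pv,\lambda)$. Here $\C{T}0=0$, but
\[
\|\C{T}w\|_H^2-\|w\|_H^2=pa_+(\|v\|^2-\|z\|^2)=-pa_-\|v-z\|^2>0 .
\]
\end{remark}

\subsection{Lower bound of the decrease}

For $\tau\ge1$ the last term of (\ref{two}) gives no decrease, so we move part
of it into the metric. We use the condition
\begin{equation}\label{condB}
r_i\ge\gamma\beta\|A_i\tr A_i\|,\qquad\gamma>\frac{p-1+p\chi_0}{1-\mu},\qquad
\chi_0=\frac{(1-\alpha)\max\{\tau-1,0\}}{2-s}.
\end{equation}
For $\tau\le1$ it is the same as (\ref{condA}). For $0\le\theta<1-\alpha$, put
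\[
\ell=1-\alpha-\theta,\qquad\chi=\frac{(1-\alpha)\theta}\ell,\qquad
\kappa=1-\mu-\frac{p-1+p\chi}\gamma .
\]
If $\tau<1$, take $\theta=0$. If $\tau\ge1$, take $\theta\in(\tau-1,1-\alpha)$
so close to $\tau-1$ that $\kappa>0$. This is possible under (\ref{condB}),
because $\chi\to\chi_0$ as $\theta\to\tau-1$. In both cases $\ell$, $\kappa$
and $1-\tau+\theta$ are positive. Define
\[
\|w\|_\theta^2=\|w\|_H^2-\theta\beta\|Ax+By\|^2 .
\]

\begin{theorem} (Averagedness)\label{thm-avg}
Under (\ref{condB}), $\|\cdot\|_\theta$ is a Euclidean norm, and for all $w,w'$,
\begin{equation}\label{avg}
\|\C{T}w-\C{T}w'\|_\theta^2\le\|w-w'\|_\theta^2
-\rho\|(w-\C{T}w)-(w'-\C{T}w')\|_\theta^2,
\end{equation}
where
\[
\rho=\min\Big\{\frac\kappa{\kappa+2\mu},\ \frac12,\
\frac{1-\tau+\theta}{2\ell+s}\Big\}>0 .
\]
\end{theorem}
\textbf{Proof}. Let $D_-=G_1-\chi\beta A\tr A$ and $D_+=D_-+2\mu R$. By
(\ref{G1}), $D_-\ge\kappa R$, and hence $D_+\le(1+2\mu/\kappa)D_-$. For any
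$\eta,a\in\R^n$,
\begin{equation}\label{square}
(1-\alpha)\|\eta\|^2-\theta\|\eta+a\|^2
=\ell\Big\|\eta-\frac\theta\ell a\Big\|^2-\chi\|a\|^2 .
\end{equation}
Taking $(\eta,a)=(By,Ax)$ gives
\begin{equation}\label{norm}
\|w\|_\theta^2=\|x\|_{D_+}^2+\ell\beta\Big\|By-\frac\theta\ell Ax\Big\|^2
+\frac1{s\beta}\|\lambda-\alpha\beta By\|^2 ,
\end{equation}
which is positive definite because $B$ has full column rank.

Put $h=\delta x^+-\delta x$ and $\zeta=\delta\tilde E+\frac\theta\ell Ah$. Note
that $\delta E=\delta\tilde E-Ah$. From (\ref{two}), and (\ref{square}) with
$(\eta,a)=(\delta\tilde E,-Ah)$, we obtain
\[
\|\delta w\|_\theta^2-\|\delta w^+\|_\theta^2\ge
\|h\|_{D_-}^2+\ell\beta\|\zeta\|^2+(1-\tau+\theta)\beta\|\delta E^+\|^2 .
\]
On the other hand, (\ref{norm}) and (\ref{EE}) give
\begin{align*}
\|\delta w^+-\delta w\|_\theta^2
&=\|h\|_{D_+}^2+\ell\beta\|\delta E^+-\zeta\|^2+s\beta\|\delta E^+\|^2\\
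&\le\Big(1+\frac{2\mu}\kappa\Big)\|h\|_{D_-}^2+2\ell\beta\|\zeta\|^2
+(2\ell+s)\beta\|\delta E^+\|^2 .
\end{align*}
Comparing the two estimates term by term proves (\ref{avg}). $\blacksquare$

By Lemma \ref{lem-opt}, (\ref{norm}) and $D_+\ge2\mu R$, every step
$w^+=\C{T}w$ satisfies
\begin{equation}\label{cert}
\Res(w^+)\le C_1\|w^+-w\|_\theta,\qquad
\ip{x^+}{\sigma^+}\le\tfrac12\|w^+-w\|_\theta^2 .
\end{equation}
The constant $C_1$ depends only on $p$, the parameters, $\|A\|$ and $\|B\|$.

\subsection{Global convergence and last-iterate convergence rate}

Convergence needs only (\ref{condA}). We prove it for arbitrary admissible
steps, since Section \ref{sec4} uses this generality. The estimate for the
$y$-block in the proof is that of \cite[Section 3.2]{BMSZ}.

\begin{theorem} (Global convergence)\label{thm-conv}
Suppose that (\ref{condA}) holds and that every pair $(w^k,w^{k+1})$ is
admissible. Then $\{w^k\}$ converges to a point of $\C{W}^*$. In particular,
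this holds for ADMM-LQP on symmetric cones.
\end{theorem}
\textbf{Proof}. Write $E^k=Ax^k+By^k-b$. Fix $k\ge1$ and put
$\eta=B(y^{k+1}-y^k)$. By (\ref{oy}) and (\ref{ol}),
$B\tr(\lambda^j+(\tau-1)\beta E^j)\in\partial g(y^j)$ for $j=k,k+1$.
Monotonicity and (\ref{EE}) give
\[
(1+\alpha)\ip{\eta}{E^{k+1}}\le\alpha\|\eta\|^2+(1-\tau)\ip{\eta}{E^k}.
\]
Therefore
\begin{align*}
&(1-\alpha)\|E^{k+1}-\eta\|^2+(1-\tau)\|E^{k+1}\|^2\\
&\qquad\ge(2-s)\|E^{k+1}\|^2
+\frac{(1-\alpha)^2\|\eta\|^2-2(1-\alpha)(1-\tau)\ip{\eta}{E^k}}{1+\alpha}\\
&\qquad\ge(2-s)\|E^{k+1}\|^2-\omega\|E^k\|^2 .
\end{align*}
For $w^*\in\C{W}^*$, let $V_k=\|w^k-w^*\|_H^2+\omega\beta\|E^k\|^2$. The second
case of Theorem \ref{thm-two} now shows that
\[
V_k-V_{k+1}\ge\|x^{k+1}-x^k\|_{G_1}^2+(2-s-\omega)\beta\|E^{k+1}\|^2 .
\]
By (\ref{omega}), the sequence $\{w^k\}$ is bounded, $x^{k+1}-x^k\to0$ and
$E^k\to0$. It follows that $B(y^{k+1}-y^k)\to0$ and
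$\lambda^{k+1}-\lambda^k\to0$. Lemma \ref{lem-opt}(b) gives $\Res(w^k)\to0$,
so every cluster point lies in $\C{W}^*$. Take such a point as $w^*$. Then the
nonincreasing sequence $\{V_k\}_{k\ge1}$ has a subsequence tending to zero,
and so $w^k\to w^*$. $\blacksquare$

Let $\Delta_0=\min\{\|w^0-w^*\|_\theta\mid w^*\in\C{W}^*\}$, and let
$\sigma^k$ be the dual slack of the step that produces $w^k$.

\begin{theorem} (Last-iterate convergence rate)\label{thm-last}
Under (\ref{condB}), the sequence $\|w^k-w^{k-1}\|_\theta$ generated by
ADMM-LQP is nonincreasing. For every $k\ge1$,
\[
\|w^k-w^{k-1}\|_\theta^2\le\frac{\Delta_0^2}{\rho k},\qquad
\Res(w^k)^2\le\frac{C_1^2\Delta_0^2}{\rho k},\qquad
\ip{x^k}{\sigma^k}\le\frac{\Delta_0^2}{2\rho k}.
\]
All three quantities are $o(1/k)$. The limit of $\{w^k\}$ is a $1$-Lipschitz
function of $w^0$ in the norm $\|\cdot\|_\theta$.
\end{theorem}
\textbf{Proof}. Put $a_k=\|w^k-w^{k-1}\|_\theta^2$. Applying (\ref{avg}) to
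$(w^k,w^{k-1})$ gives $a_{k+1}\le a_k$. Applying it to $(w^k,w^*)$ and summing
gives $\rho\sum_{k\ge1}a_k\le\Delta_0^2$. Hence $ka_k\le\Delta_0^2/\rho$, and
$ka_k\le2\sum_{j>k/2}a_j\to0$. The other two bounds follow from (\ref{cert}).
For the last statement, apply (\ref{avg}) to two runs and pass to the limit
by Theorem \ref{thm-conv}. $\blacksquare$

\section{Two extensions}\label{sec4}

\subsection{An accelerated interior method}

Theorem \ref{thm-avg} allows Halpern's anchoring to be applied, as was done
for ADMM with quadratic proximal terms in \cite{SYZZ}. Starting from
$x^0\in\inte\C{C}$, let
\begin{equation}\label{hal}
\bar w^{k+1}=\C{T}w^k,\qquad
w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}\bar w^{k+1}.
\end{equation}
Let $\bar\sigma^{k+1}$ be the dual slack of the step $(w^k,\bar w^{k+1})$.

\begin{theorem} (Accelerated convergence rate)\label{thm-hal}
Under (\ref{condB}), all $x^k$ and $\bar x^k$ generated by (\ref{hal}) lie in
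$\inte\C{C}$. For every $k\ge1$,
\[
\Res(\bar w^k)\le\frac{2C_1\Delta_0}k,\qquad
\bar\sigma^k\in\C{C},\qquad
\ip{\bar x^k}{\bar\sigma^k}\le\frac{2\Delta_0^2}{k^2}.
\]
Both $\{w^k\}$ and $\{\bar w^k\}$ converge to the point of $\C{W}^*$ nearest
to $w^0$ in the norm $\|\cdot\|_\theta$.
\end{theorem}
\textbf{Proof}. The first claim follows from Theorem \ref{thm-res} and the
convexity of $\inte\C{C}$. For any nonexpansive map $\C{T}$ of a Hilbert space
with a fixed point $w^*$, the iteration (\ref{hal}) satisfies
$\|w^k-\C{T}w^k\|\le2\|w^0-w^*\|/(k+1)$ \cite{Lieder}, and it converges to the
fixed point nearest to $w^0$ \cite{Witt}. By Theorem \ref{thm-avg} and Lemma
\ref{lem-opt}(c), these results apply in the norm $\|\cdot\|_\theta$. Thus
$\|\bar w^k-w^{k-1}\|_\theta\le2\Delta_0/k$, and (\ref{cert}) completes the
proof. $\blacksquare$

\subsection{An LQP distance function on symmetric cones}

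The Jacobian of $v\mapsto u=L_v^{-1}z^2$ is $-L_v^{-1}L_u$, which is
self-adjoint only if $L_v$ and $L_u$ commute. So in general $\Phi(\cdot,z)$ is
not a gradient, and the $x_i$-subproblem is a strongly monotone inclusion. We
now give a second extension of (\ref{lqp}) in which it remains a minimization
problem.

Let $z=\sum_{j=1}^mz_je_j\in\inte\C{C}$ with $z_1\ge\cdots\ge z_m>0$, and put
$z_{m+1}=0$. For $l=1,\ldots,m$, define
\[
\pi_l=z_l^2-z_{l+1}^2,\qquad a_l=\sum_{j\le l}z_j^{-1/2}e_j,\qquad
M_l=e+P_{a_l}(v-z).
\]
The element $a_l$ is independent of the choice of frame whenever $\pi_l>0$.
Since $M_l=P_{a_l}v+\sum_{j>l}e_j$, the relation $v\succeq\epsilon z$ with
$0<\epsilon\le1$ implies $M_l\succeq\epsilon e$. For $v\in\inte\C{C}$ we may
therefore set
\begin{equation}\label{dist}
d(v,z)=\frac{1+\mu}2\|v-z\|^2+\mu\sum_{l=1}^m\pi_l
\Big[\operatorname{tr}(M_l-e)-\log\det M_l-\frac12\|M_l-e\|^2\Big].
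\end{equation}
Elsewhere we put $d(v,z)=+\infty$.

\begin{theorem} (LQP distance)\label{thm-dist}
The function (\ref{dist}) equals (\ref{lqp}) on the orthant. On every
symmetric cone, $d(\cdot,z)$ is closed and strongly convex, it tends to
$+\infty$ at the boundary, and $d(v,z)\ge\frac12\|v-z\|^2$. For
$v\in\inte\C{C}$ and $x\in\C{C}$,
\begin{equation}\label{atb}
\ip{\nabla_vd(v,z)}{v-x}\ge\frac{1+\mu}2\big(\|v-x\|^2-\|z-x\|^2\big)
+\frac{1-\mu}2\|v-z\|^2 .
\end{equation}
If the $x_i$-subproblems of ADMM-LQP are replaced by
\[
x_i^{k+1}=\arg\min_v\ \C{L}_\beta(x_1^k,\ldots,v,\ldots,x_p^k,y^k,\lambda^k)
+r_id(v,x_i^k),
\]
then $x^k\in\inte\C{C}$ for all $k$, and $\{w^k\}$ converges to a KKT point for
all $(\alpha,\tau)\in\C{K}$ under (\ref{condA}).
\end{theorem}
\textbf{Proof}. We have $\sum_{l\ge j}\pi_l=z_j^2$. On the orthant, the sum in
(\ref{dist}) is therefore $\sum_jz_j^2\psi(v_j/z_j)$ with
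$\psi(t)=t-1-\log t-\frac12(t-1)^2$. This gives (\ref{lqp}).

Let $h=v-z$ have Peirce components $h_{ij}$, $i\le j$, in the frame of $z$. The
operator $P_{a_l}$ multiplies $h_{ij}$ by $(z_iz_j)^{-1/2}$ if $j\le l$, and by
zero otherwise. Hence
\begin{equation}\label{peirce}
\sum_l\pi_l\|M_l-e\|^2=\sum_{i\le j}\frac{z_j}{z_i}\|h_{ij}\|^2\le\|h\|^2 .
\end{equation}
So $d(v,z)-\frac12\|h\|^2$ is the sum of a positive semidefinite quadratic
form in $h$ and the nonnegative convex functions
$\mu\pi_l[\operatorname{tr}(M_l-e)-\log\det M_l]$. The one with $l=m$ tends to
$+\infty$ at the boundary, since $\pi_m>0$ and $\det M_m=\det v/\det z$. This
proves the stated properties of $d(\cdot,z)$.

Differentiation gives
\[
\nabla_vd(v,z)=(1+\mu)h-\mu q,\qquad q=\sum_l\pi_lP_{a_l}Y_l,\qquad
Y_l=M_l+M_l^{-1}-2e .
\]
The eigenvalues of $Y_l$ have the form $t+t^{-1}-2\ge0$, so $q\in\C{C}$. Since
$P_{a_l}v\preceq M_l$, inequality (\ref{peirce}) yields
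\[
\ip{v}{q}\le\sum_l\pi_l\ip{M_l}{Y_l}=\sum_l\pi_l\|M_l-e\|^2\le\|h\|^2 .
\]
Thus $\ip{\nabla_vd(v,z)}{v-x}\ge(1+\mu)\ip{h}{v-x}-\mu\|h\|^2$ for
$x\in\C{C}$, which is (\ref{atb}).

Each new subproblem has a closed, proper, strongly convex objective with
domain in $\inte\C{C}_i$. It has a unique minimizer, at which $d(\cdot,x_i^k)$
is smooth. By the formula for $\nabla_vd$, the optimality conditions are
(\ref{ox}) with $q_i\in\C{C}_i$ and $\ip{x_i^+}{q_i}\le\|x_i^+-x_i\|^2$. So
every step is admissible, and Theorem \ref{thm-conv} applies. $\blacksquare$

On the orthant, (\ref{atb}) is the inequality of \cite{ATB1,ATB2} on which LQP
methods are built. It has the same constants on every symmetric cone.

\section{Concluding remarks}\label{sec5}

The contraction inequality of ADMM-LQP is a special case of an inequality
between two runs, and neither depends on the coordinate structure of the
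orthant. Both come from the relation $v\circ q=(v-z)^2$, which says that an
LQP step perturbs complementarity by the square of its own displacement. This
gives an interior ADMM for symmetric cones whose last-iterate and accelerated
rates have the same orders as those of the projection-based methods.

Two questions remain. For $\tau>1$, convergence holds under (\ref{condA}), but
our rates use the stronger condition (\ref{condB}), which we have not shown to
be necessary. For the distance (\ref{dist}) we have proved convergence, but no
two-point inequality. We do not know whether some extension of (\ref{lqp}) to
the semidefinite cone is a distance function and also has nonexpansive steps.

\end{document}
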